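\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\ORE}{\mathrm{ORE}}

\begin{document}
\title{Topological limits of outlier protection in invariant coordinate selection anonymization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Topological limits of outlier protection in ICSA}
\institute{}
\maketitle

\begin{abstract}
Invariant coordinate selection anonymization (ICSA) was introduced because spectral anonymization copies a strong outlier into the released data. ICSA leaves two scatter matrices to the user, and we ask what the best choice can guarantee. The answer involves the Radon--Hurwitz number $\rho(p) \leq 2\log_2 p + 2$ of the dimension $p$. For every scatter pair that is continuous in the outliers, and whatever the remaining data, $\rho(p)$ outliers can be placed so that one of them lies on an invariant coordinate axis (for some choice of axes, if eigenvalues are tied). If the axes have bounded obliqueness, this outlier is replicated with probability close to one in large samples. For one distant outlier and generic remaining data, we find the optimal worst-case outlier replication error exactly. With orthogonal axes it equals $1 - 1/\rho(p)$, and an affine equivariant high-breakdown pair attains it. Two outliers can always be kept off the axes if and only if $p$ is divisible by four. If the eigenvalues must be distinct, one outlier can always be kept off the axes only in dimensions $2$, $4$ and $8$, and two outliers in no dimension.

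\keywords{Data anonymization \and Invariant coordinate selection \and Outlier replication \and Scatter matrix \and Vector fields on spheres}
\end{abstract}

\section{Introduction}\label{sec:introduction}

This work studies how well outliers can be hidden by permuting latent coordinates. In \textit{spectral anonymization} (SA) \cite{lasko}, each principal component of the data is permuted independently. This approximately preserves second moments \cite{pv2024}, but Perkonoja and Virta \cite{pv2026} proved that it reproduces a strong outlier almost exactly. The outlier attracts the first principal axis, so a single coordinate carries nearly all of it, and permuting that coordinate only moves it to another row.

Their remedy, \textit{invariant coordinate selection anonymization} (ICSA), takes the axes from invariant coordinate selection (ICS) \cite{tyler}. The user picks two positive definite scatter matrices $S_1(X), S_2(X)$ of the data $X$. An \textit{ICS basis} is a matrix $A$ such that
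\begin{align}\label{eq:basis}
S_1(X) = AA', \qquad S_2(X) = A \Lambda A', \qquad \Lambda \text{ diagonal}.
\end{align}
Its columns span the \textit{axes}, and the diagonal elements of $\Lambda$ are the \textit{ICS eigenvalues}. Permuting the coordinates along each axis gives the released rows $x_i^*$. In the simulations of \cite{pv2026}, robust scatters protect outliers better than SA, but no guarantee is proved for any pair.

Robustness alone cannot give such a guarantee: if the axes ignore the outlier, the outlier may happen to lie on one of them. The axes would have to move out of its way. This leads to two questions.
\begin{enumerate}
\item[(i)] How much protection can the best scatter pair guarantee to an outlier, regardless of its direction?
\item[(ii)] Can a scatter pair protect several outliers at once?
\end{enumerate}

Fix $p \geq 2$, $m \geq 1$, $n \geq mp$ and a \textit{bulk} $x_1, \ldots, x_n \in \R^p$ with $\|x_i\| \leq M$. For $H > 0$ and a \textit{placement} $u = (u_1, \ldots, u_m) \in \U := (\Sp^{p-1})^m$ of unit vectors, let $X(u)$ consist of the bulk and the outliers $x_{n+\ell} = H u_\ell$. Protection is measured by the outlier replication error of \cite{pv2026}, taken separately for each outlier,
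\begin{align*}
\ORE_\ell = \min_{i = 1, \ldots, n+m} \frac{\|x_{n+\ell} - x_i^*\|^2}{\|x_{n+\ell}\|^2}.
\end{align*}
Small values mean poor privacy. We use two assumptions.
\begin{enumerate}
\item[(A1)] (Continuity) $S_1(X(u))$ and $S_2(X(u))$ are continuous in $u$.
\item[(A2)] (Obliqueness at most $\kappa$) For every ICS basis $A$ of every $X(u)$, some diagonal matrix $D$ satisfies $I_p \preceq ADA' \preceq \kappa I_p$.
\end{enumerate}
The case $\kappa = 1$ is that of orthogonal axes. Writing $p = 2^{4a+b}c$ with $c$ odd and $0 \leq b \leq 3$, the \textit{Radon--Hurwitz number} is $\rho(p) = 8a + 2^b$. Finally, let
\begin{align*}
\beta(k, \kappa) = \min\left\{1, \frac{(k-1)(k-1+\kappa)}{k^2}\right\}.
\end{align*}

\begin{theorem}\label{theo:main}
Assume (A1) and let $k = \max\{1, \rho(p) - m + 1\}$. Then there are a placement $u$, an ICS basis of $X(u)$ and an index $\ell$ such that $x_{n+\ell}$ lies in the span of $k$ axes. If also (A2) holds, then ICSA with this basis satisfies
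\begin{align}\label{eq:upper}
\sqrt{\ORE_\ell} \leq \sqrt{\beta(k, \kappa)} + \sqrt{p\kappa}\, \frac{M}{H}
\end{align}
with probability at least $1 - k(p-1)(m-1)/(n+m)$ over the permutations.
\end{theorem}

When $m \geq \rho(p)$, the bound reads $\ORE_\ell \leq p\kappa M^2/H^2$. Thus at most $2\log_2 p + 2$ suitably placed outliers are needed to expose one of them, whichever continuous pair of bounded obliqueness is used. One outlier suffices in every odd dimension. Two suffice when $p = 30$, the dimension of the clinical data in \cite{pv2026}.

The closest earlier result is \cite[Theorem 1]{pv2026}. It covers all directions of one outlier for one method, whereas Theorem \ref{theo:main} gives a bad placement for every method in the class. We know of no earlier bound of the latter type. Topological arguments have been used to show that plane fitting and other data analyses must have singularities \cite{ellis}, and that point clouds have no continuous canonical orientation \cite{dym}. Those works concern stability and do not treat disclosure. The number $\rho(p)$ enters through Adams' solution of the vector field problem \cite{adams62,adams65}, which is also known to limit linear spaces of invertible matrices \cite{alp}. For one outlier, the first claim of Theorem \ref{theo:main} is a short consequence of Adams' theorem. For several outliers we add a fixed-point argument, in which each further outlier yields one more vector field.

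Besides Theorem \ref{theo:main}, we contribute the following. (i) We construct affine equivariant high-breakdown scatters that attain the bound for one outlier and almost every bulk. (ii) We show that two outliers can always be kept off the axes exactly when $4$ divides $p$. (iii) We settle both questions for pairs whose ICS eigenvalues are distinct, the usual identifiability condition in ICS.

Section \ref{sec:methods} describes the mechanism and the construction, Section \ref{sec:results} states the remaining results, and Section \ref{sec:discussion} considers their scope. All proofs are in Appendix \ref{sec:proofs}.

\section{Methods}\label{sec:methods}

\subsection{Invariant coordinate selection anonymization}

In \cite{pv2026}, the latent rows are $A^{-1}\{x_i - T(X)\}$, where $T(X)$ is a location vector, $A = S_1^{1/2}V$, and $V$ is an orthogonal eigenvector matrix of $S_1^{-1/2}S_2S_1^{-1/2}$. These $A$ are exactly the solutions of \eqref{eq:basis}. SA is the case where $S_1 = I_p$ and $S_2$ is the covariance matrix.

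Let $P_j = A e_j e_j' A^{-1}$ be the projection onto the $j$th axis along the others, and let $\pi_1, \ldots, \pi_p$ be independent uniform permutations of the rows. As $\sum_j P_j = I_p$, the location cancels in the back-transformation and the released rows are
\begin{align}\label{eq:release}
x_i^* = \sum_{j=1}^p P_j x_{\pi_j(i)}.
\end{align}
ICSA therefore cuts an outlier $x$ into the pieces $P_1x, \ldots, P_px$ and sends them to random rows. Theorem \ref{theo:main} limits the number of non-zero pieces that can be guaranteed.

\subsection{Assumptions}

Theorem \ref{theo:main} requires neither equivariance nor continuity in the bulk. Assumption (A1) holds for the covariance matrix and the fourth-moment scatter if the bulk is not contained in a hyperplane. It holds for an M-estimator that is the unique solution of continuous estimating equations in a compact parameter set. By Lemma \ref{lem:mcd}, it also holds for the raw minimum covariance determinant (MCD) estimator \cite{hubert} with subset size $p+m+1 \leq h \leq n$, for almost every bulk and large $H$. Assumption (A2) holds whenever one of the two scatters has condition number at most $\kappa$.

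If ICS eigenvalues are tied, the axes are not unique, and we require a guarantee to hold for every ICS basis. Any guarantee that survives small numerical errors has this property. Indeed, perturbing $\Lambda$ in \eqref{eq:basis} to have distinct entries changes $S_2$ arbitrarily little and makes the axes of $A$ the only possible ones.

\subsection{Scatter matrices that turn with the outliers}\label{subsec:construction}

Let $t(X)$ and $C(X)$ be the raw MCD location and scatter, that is, the mean and covariance matrix of the $h$ rows with the smallest covariance determinant. Center these rows at $t(X)$, order them by Mahalanobis distance, and apply Gram--Schmidt to the first $p$ of them in the inner product given by $C(X)^{-1}$. The resulting columns form an affine equivariant matrix $\Gamma_0(X)$ with $\Gamma_0\Gamma_0' = C$. Such data-driven coordinates are familiar from the transformation--retransformation method \cite{cc}.

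Put $\Gamma = \Gamma_0(X) G$ for a constant invertible matrix $G$. Let $y_1, \ldots, y_m$ be the rows of $X$ with the largest MCD distances, and let $w_\ell$ be the unit vector in the direction of $\Gamma^{-1}\{y_\ell - t(X)\}$. Given continuous maps $\Phi_1, \Phi_2$ from $\U$ to the positive definite matrices, symmetric in their $m$ arguments, define
\begin{align}\label{eq:scatter}
S_j(X) = \Gamma\, \Phi_j(w_1, \ldots, w_m)\, \Gamma', \qquad j = 1, 2.
\end{align}
For data on which this recipe is ambiguous or degenerate, put $S_1 = S_2 = C$, with $C$ averaged over the optimal subsets.

To choose $\Phi_1, \Phi_2$, write $\rho = \rho(p)$. By the Hurwitz--Radon theorem \cite{radon}, there are skew-symmetric orthogonal $p \times p$ matrices $J_1, \ldots, J_{\rho-1}$ with $J_iJ_j = -J_jJ_i$ for $i \neq j$. For a unit vector $w$, the vectors $w, J_1w, \ldots, J_{\rho-1}w$ are then orthonormal.

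\paragraph{Construction 1 (one outlier)}
Fix $\kappa \geq 1$ and an orthogonal $\rho \times \rho$ matrix $O$ with first row $\rho^{-1/2}(1, \ldots, 1)$. Let $q_1, \ldots, q_\rho$ be the columns of $(w, J_1w, \ldots, J_{\rho-1}w)O$ and let $B = ww' + \sqrt{\kappa}(I_p - ww')$. Put
\begin{align*}
\Phi_1(w) = B^2, \qquad \Phi_2(w) = B\Big(I_p + \sum_{j=1}^{\rho} j\, q_jq_j'\Big)B.
\end{align*}

\paragraph{Construction 2 (two outliers, $p$ divisible by $4$)}
Here $\rho \geq 4$. With the notation $a \circ b = ab' + ba'$, let
\begin{gather*}
N(v) = v \circ J_1v, \qquad L(v) = v \circ J_2v + J_1v \circ J_1J_2v, \\
F(v,w) = N(v) + N(w) + (w'J_1v)\{L(v) - L(w)\}.
\end{gather*}
The spectral norm of $F$ is at most $6$. Put $\Phi_1 = I_p$ and $\Phi_2(v,w) = 7I_p + F(v,w)$.

\section{Results}\label{sec:results}

\paragraph{Distinct eigenvalues}
If the axes are identifiable at every placement, the obstruction is much stronger.

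\begin{theorem}\label{theo:distinct}
Assume (A1) and that the ICS eigenvalues of $X(u)$ are distinct for every $u$. Then the conclusions of Theorem \ref{theo:main} hold with $k = 1$, unless $m = 1$ and $p \in \{2,4,8\}$.
\end{theorem}

\paragraph{Attainability}
Let $E$ be the event that the $mp$ latent coordinates of the outliers are sent to $mp$ different rows. Its probability is at least $\prod_{j=1}^{mp-1}\{1 - j/(n+m)\}$, which is positive and tends to one as $n \to \infty$.

\begin{theorem}\label{theo:attain}
Let $m = 1$ and $\kappa \geq 1$, or let $m = 2$, $\kappa = 1$ and $4 \mid p$. Let $p+m+1 \leq h \leq n$. For Lebesgue almost every bulk, $G$ can be chosen so that Construction $m$ has the following properties. The scatters \eqref{eq:scatter} are affine equivariant, ignore the order of the rows and have the breakdown point of the MCD scatter. For all large $H$ they satisfy (A1) and (A2), and for every placement and every ICS basis, on the event $E$:
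\begin{itemize}
\item[(i)] If $m = 1$, then $\sqrt{\ORE_1} \geq \sqrt{\beta(\rho(p), \kappa)} - 3\sqrt{p\kappa}\, M/H$. Moreover, the ICS eigenvalues are distinct when $p \in \{2,4,8\}$.
\item[(ii)] If $m = 2$, then $\sqrt{\ORE_\ell} \geq c_p - 3\sqrt{p}\, M/H$ for $\ell = 1, 2$, where $c_p > 0$ depends only on $p$.
\end{itemize}
\end{theorem}

The matrix $G$ only matches the construction to the Euclidean norm used in the ORE. If norms are instead Mahalanobis norms with respect to the MCD scatter of the bulk, then, by equivariance, $G = I_p$ serves almost all bulks at once.

For $m = 1$, the bound \eqref{eq:upper} holds for all permutations. The three theorems therefore answer question (i) in terms of the quantity studied in \cite[Theorem 1]{pv2026}, the ORE of the most favourable release.

\begin{corollary}\label{cor:value}
Let $m = 1$, $n \geq p+2$ and $\kappa \geq 1$. For almost every bulk,
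\begin{align*}
\lim_{H \to \infty}\ \sup_{S_1, S_2}\ \inf_{u, A}\ \max_{\pi_1, \ldots, \pi_p} \ORE_1 = \beta(\rho(p), \kappa),
\end{align*}
where the supremum is over all pairs satisfying (A1) and (A2), or over the affine equivariant ones. If the ICS eigenvalues must also be distinct for every $u$, the limit is $\beta(p,\kappa)$ for $p \in \{2,4,8\}$ and zero otherwise.
\end{corollary}

Table \ref{tab:values} lists the values for orthogonal axes, including all dimensions used in the experiments of \cite{pv2026}. Sufficiently oblique axes raise the first limit to one in every even dimension, but no finite $\kappa$ helps in odd dimensions.

\begin{table}[ht]
\centering
\caption{The limits in Corollary \ref{cor:value} for $\kappa = 1$. The last row is the smallest number of distant outliers for which every continuous pair has a placement with an outlier on an axis.}
\label{tab:values}
\setlength{\tabcolsep}{5pt}
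\begin{tabular}{lccccccc}
\toprule
\textbf{Dimension} $p$ & odd & 2 & 4 & 8 & 16 & 30 & 32 \\
\midrule
$\rho(p)$ & 1 & 2 & 4 & 8 & 9 & 2 & 10 \\
Optimal ORE & 0 & 1/2 & 3/4 & 7/8 & 8/9 & 1/2 & 9/10 \\
\quad with distinct eigenvalues & 0 & 1/2 & 3/4 & 7/8 & 0 & 0 & 0 \\
Outliers needed & 1 & 2 & 3--4 & 3--8 & 3--9 & 2 & 3--10 \\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

The failure that motivated ICSA cannot be ruled out by tuning the scatter matrices. Under (A1) and (A2), it returns for some placement of at most $\rho(p)$ outliers, whatever the bulk and the breakdown point. Where a guarantee exists, it requires axes that respond to the outliers. For example, two raw MCD scatters that both discard the outliers give axes that do not depend on $u$. A single outlier on such an axis is replicated in every dimension.

The results have three limitations. First, they concern the worst placement and do not say how likely such placements are. They are therefore compatible with the good average performance reported in \cite{pv2026}. Scatters that are discontinuous in the outliers, or randomized, are not covered.

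Second, a small ORE indicates disclosure, but a large ORE does not prove privacy. By \eqref{eq:release}, the released and original rows have the same sum. With one outlier, this sum lies within $nM$ of the outlier for every scatter pair. Theorem \ref{theo:attain} thus shows that our bounds are sharp, and should not be read as a recommendation for practice.

Third, when $4 \mid p$ we have only shown that the smallest number of outliers defeating every pair lies between $3$ and $\rho(p)$. Its exact value is open in these dimensions, as is the optimal constant in Theorem \ref{theo:attain}(ii).

\appendix

\section{Auxiliary lemmas and proofs of the theorems}\label{sec:proofs}

We use the following published results. Let $\xi$ be the tautological line bundle over the real projective space $\R P^q$, $q \geq 1$.
\begin{enumerate}
\item[(T1)] If the sphere bundle of $\xi^{\oplus p} \oplus \R^d$ is fibre homotopy trivial for some $d \geq 0$, then $q \leq \rho(p) - 1$. This is Adams' computation \cite[Theorem 7.4]{adams62}, \cite[Example 6.3]{adams65}: the class of $\xi$ in the reduced $J$-group of $\R P^q$ has order $2^{\varphi(q)}$, where $\varphi(q)$ counts the integers $0 < s \leq q$ with $s \equiv 0,1,2,4 \pmod 8$. This order divides $p$ exactly when $q \leq \rho(p) - 1$.
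\item[(T2)] A fibrewise map between sphere bundles over a finite complex that has degree $\pm 1$ on each fibre is a fibre homotopy equivalence \cite[Theorem 6.3]{dold}.
\item[(T3)] For $p \geq 2$, the sphere $\Sp^{p-1}$ is parallelizable only if $p \in \{2,4,8\}$ \cite{bm,kervaire}.
\end{enumerate}

\begin{lemma}\label{lem:pieces}
Let $A$ be an ICS basis with $I_p \preceq ADA' \preceq \kappa I_p$ for a diagonal $D$.
\begin{itemize}
\item[(i)] If $\mathcal{J} \subset \{1, \ldots, p\}$ and $\|z_j\| \leq M$ for $j \in \mathcal{J}$, then $\|\sum_{j \in \mathcal{J}} P_jz_j\| \leq \sqrt{p\kappa}\, M$.
\item[(ii)] If $x_{n+\ell}$ lies in the span of $k$ axes, then \eqref{eq:upper} holds with probability at least $1 - k(p-1)(m-1)/(n+m)$.
\end{itemize}
\end{lemma}

\begin{proof}[Lemma \ref{lem:pieces}]
The norm $|v|^2 = v'(ADA')^{-1}v$ satisfies $|v|^2 \leq \|v\|^2 \leq \kappa|v|^2$, and the axes are orthogonal in the corresponding inner product. Hence
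\begin{align*}
\Big\|\sum_{j \in \mathcal{J}} P_jz_j\Big\|^2 \leq \kappa \sum_{j \in \mathcal{J}} |P_jz_j|^2 \leq \kappa \sum_{j \in \mathcal{J}} |z_j|^2 \leq \kappa pM^2,
\end{align*}
which is (i).

For (ii), write $x = x_{n+\ell}$. For each of the $k$ axes, consider the row that receives the corresponding coordinate of $x$. Each of its other $p-1$ coordinates comes from another outlier with probability $(m-1)/(n+m)$. By the union bound, with the stated probability this happens in none of these rows, and we work on that event.

By \eqref{eq:release} and (i), each such row $i$ is within $\sqrt{p\kappa}M$ of $\sum_{j : \pi_j(i) = n+\ell} P_jx$. The distinct rows give at most $k$ vectors of this form. They involve disjoint sets of axes and sum to $x$. Since $n + m > mp$, some row receives no outlier coordinate and is within $\sqrt{p\kappa}M$ of zero. Padding with zeros, we obtain $|\cdot|$-orthogonal vectors $g_1, \ldots, g_k$ with sum $x$, each within $\sqrt{p\kappa}M$ of a released row. Orthogonality gives $\sum_j |g_j - x/k|^2 = (1 - 1/k)|x|^2$, and so
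\begin{align*}
\sum_{j=1}^k \|x - g_j\|^2 = \frac{(k-1)^2}{k}H^2 + \sum_{j=1}^k \Big\|g_j - \frac{x}{k}\Big\|^2 \leq \frac{(k-1)(k-1+\kappa)}{k}H^2.
\end{align*}
Thus one of $0, g_1, \ldots, g_k$ is within $\sqrt{\beta(k,\kappa)}H$ of $x$, and \eqref{eq:upper} follows. \qed
\end{proof}

The next lemma allows vector fields to depend on the solution of a fixed-point equation, which need not be unique or have a continuous branch. For $d = 0$ it is Adams' theorem, and the proof adapts the classical passage from vector fields to fibre homotopy triviality, see \cite{atiyah,woodward}.

\begin{lemma}\label{lem:fields}
Let $d \geq 0$ and $q \geq 1$. Let $g : \Sp^{p-1} \times \R^d \to \R^d$ be continuous and bounded, and let $f_1, \ldots, f_q : \Sp^{p-1} \times \R^d \to \R^p$ be continuous. If $v, f_1(v,y), \ldots, f_q(v,y)$ are linearly independent whenever $y = g(v,y)$, then $q \leq \rho(p) - 1$.
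\end{lemma}

\begin{proof}[Lemma \ref{lem:fields}]
Extend the maps continuously by $g(rv,y) = rg(v,y)$ and $f_j(rv,y) = rf_j(v,y)$ for $0 \leq r \leq 1$. Take $R > \sup\|g\|$ and let $\Sigma$ be the boundary of the convex body $\{(x,y) : \|x\| \leq 1, \|y\| \leq R\}$. It is a sphere of dimension $p+d-1$. For $s = (s_0, \ldots, s_q) \in \Sp^q$ and $(x,y) \in \Sigma$, put
\begin{align*}
\Psi_s(x,y) = \Big(s_0x + \sum_{j=1}^q s_jf_j(x,y),\ y - g(x,y)\Big) \in \R^p \times \R^d.
\end{align*}
If the second component vanishes, then $\|y\| < R$, so $\|x\| = 1$ and the first component is non-zero by assumption. Hence $\psi_s = \Psi_s/\|\Psi_s\|$ maps $\Sigma$ to $\Sp^{p+d-1}$.

For $s = (1,0,\ldots,0)$, the maps $(x, y - \theta g(x,y))$, $0 \leq \theta \leq 1$, do not vanish on $\Sigma$ and join $\Psi_s$ to the inclusion. As $\Sp^q$ is connected, every $\psi_s$ has degree one.

The sphere bundle of $\xi^{\oplus p} \oplus \R^d$ is the quotient of $\Sp^q \times \Sp^{p+d-1}$ by $(s,a,b) \sim (-s,-a,b)$, where $a \in \R^p$ and $b \in \R^d$. Replacing $s$ by $-s$ changes the sign of the first component of $\Psi_s$ only. Therefore $([s], z) \mapsto [s, \psi_s(z)]$ is a well-defined fibrewise map from $\R P^q \times \Sigma$ to this bundle, of degree $\pm1$ on each fibre. The claim follows from (T2) and (T1). \qed
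\end{proof}

For a placement $u$, let $W_u = S_2(X(u))S_1(X(u))^{-1}$. This matrix is self-adjoint for the inner product $\langle a,b \rangle_u = a'S_1(X(u))^{-1}b$, and the ICS bases are exactly its $\langle \cdot,\cdot \rangle_u$-orthonormal eigenbases. Let $\nu_u(v)$ be the number of eigenspaces of $W_u$ in which $v$ has a non-zero component. By the Vandermonde determinant, $v, W_uv, \ldots, W_u^{r-1}v$ are linearly independent if and only if $r \leq \nu_u(v)$. For $r = \nu_u(v)$ their span is invariant under $W_u$.

\begin{lemma}\label{lem:krylov}
Under (A1), there are $u$ and $\ell$ with $\nu_u(u_\ell) \leq k = \max\{1, \rho(p) - m + 1\}$.
\end{lemma}

\begin{proof}[Lemma \ref{lem:krylov}]
Suppose that $\nu_u(u_\ell) \geq k+1 \geq 2$ for all $u$ and $\ell$. We place each further outlier at a Rayleigh--Ritz approximation \cite{parlett} of an eigenvector, computed from the first outlier. The approximation can then never be exact, which forces $\nu_u(u_1)$ to grow.

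\textit{Step 1.} We construct compact sets $\U = Z_1 \supset \cdots \supset Z_m$ such that $\nu_u(u_1) \geq k+i$ on $Z_i$. This holds for $i = 1$ by supposition. Given $Z_i$ with $i < m$, the space
\begin{align*}
K_u = \mathrm{span}\{u_1, W_uu_1, \ldots, W_u^{k+i-1}u_1\}
\end{align*}
has dimension $k+i$ and depends continuously on $u \in Z_i$. Let $\widetilde W_u : K_u \to K_u$ be $W_u$ followed by the $\langle \cdot,\cdot \rangle_u$-orthogonal projection onto $K_u$. It is self-adjoint, and the vectors $\widetilde W_u^ju_1 = W_u^ju_1$, $0 \leq j < k+i$, span $K_u$. Hence its eigenvalues are simple, and $u_1$ has a non-zero component in each of its eigenspaces.

Let $r_i(u) \in \Sp^{p-1}$ be the direction of the component belonging to the largest eigenvalue. This eigenvalue is simple, so $r_i$ is continuous on $Z_i$. Also $\langle r_i(u), u_1 \rangle_u > 0$, so $r_i(u) \neq -u_1$. Define the compact set
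\begin{align*}
Z_{i+1} = \{u \in Z_i : u_{i+1} = r_i(u)\}.
\end{align*}
If some $u \in Z_{i+1}$ had $\nu_u(u_1) = k+i$, then $K_u$ would be invariant and $u_{i+1}$ would be an eigenvector of $W_u$. This contradicts $\nu_u(u_{i+1}) \geq 2$. Thus $\nu_u(u_1) \geq k+i+1$ on $Z_{i+1}$.

\textit{Step 2.} We write down a fixed-point equation whose solutions lie in $Z_m$. For unit vectors $v$ and $w \neq -v$, and for $z \in \R^p$ with $z_\perp = z - (v'z)v$, the stereographic maps
\begin{align*}
\tau(v,w) = \frac{w - (v'w)v}{1 + v'w}, \qquad \sigma(v,z) = \frac{(1 - \|z_\perp\|^2)v + 2z_\perp}{1 + \|z_\perp\|^2} \in \Sp^{p-1}
\end{align*}
are continuous and satisfy $\sigma(v, \tau(v,w)) = w$. By Tietze's theorem, the map $u \mapsto \tau(u_1, r_i(u))$ on $Z_i$ extends to a continuous $\gamma_i : \U \to \R^p$, which is bounded because $\U$ is compact. For $v \in \Sp^{p-1}$ and $y = (y_1, \ldots, y_{m-1}) \in \R^{p(m-1)}$, put
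\begin{align*}
u(v,y) &= (v, \sigma(v,y_1), \ldots, \sigma(v,y_{m-1})), \\
g(v,y) &= (\gamma_1(u(v,y)), \ldots, \gamma_{m-1}(u(v,y))).
\end{align*}
Let $y = g(v,y)$ and $u = u(v,y)$. If $u \in Z_i$ with $i < m$, then $u_{i+1} = \sigma(v, \tau(v, r_i(u))) = r_i(u)$, so $u \in Z_{i+1}$. By induction, $u \in Z_m$.

\textit{Step 3.} Put $q = k+m-1$ and $f_j(v,y) = W_{u(v,y)}^j v$ for $j = 1, \ldots, q$. By Steps 1 and 2, the vectors $v, f_1, \ldots, f_q$ are linearly independent whenever $y = g(v,y)$. Lemma \ref{lem:fields} gives $k+m-1 \leq \rho(p) - 1$, contrary to the definition of $k$. \qed
\end{proof}

\begin{lemma}\label{lem:mcd}
Let $p+m+1 \leq h \leq n$. The scatters \eqref{eq:scatter} are affine equivariant, ignore the order of the rows and satisfy $c_1C(X) \preceq S_j(X) \preceq c_2C(X)$ with constants $c_1, c_2 > 0$. For almost every bulk there is a $G$ such that, for all large $H$, the estimates $t = t(X(u))$ and $C(X(u))$ do not depend on $u$, $\|t\| \leq M$, and
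\begin{align*}
S_j(X(u)) = \Phi_j(w_1, \ldots, w_m), \qquad w_\ell = \frac{Hu_\ell - t}{\|Hu_\ell - t\|}.
\end{align*}
\end{lemma}

\begin{proof}[Lemma \ref{lem:mcd}]
The recipe does not use the order of the rows. Under $x \mapsto Qx + b$, the optimal subsets, the Mahalanobis distances and the exceptional cases are unchanged, while $\Gamma \mapsto Q\Gamma$. So the $w_\ell$ are invariant and $S_j \mapsto QS_jQ'$. The comparison with $C = \Gamma_0\Gamma_0'$ holds because the matrices $G\Phi_jG'$ form a compact set of positive definite matrices.

Almost every bulk has the following properties.
\begin{itemize}
\item[(a)] Any $p+1$ points are affinely independent.
\item[(b)] Different $h$-subsets have different covariance determinants.
\item[(c)] In each $h$-subset, the Mahalanobis distances are distinct and any $p$ centered points are linearly independent.
\end{itemize}
Indeed, each property says that finitely many rational functions do not vanish, and it suffices to check that none vanishes identically. This is clear for (a). For (b), send to infinity a point that belongs to only one of the two subsets. For (c), place the $h \geq p+2$ points on the vertices of a simplex, using every vertex. A point of multiplicity $r$ has squared Mahalanobis distance proportional to $h/r - 1$, and any two given points can be assigned different multiplicities. Any $p$ given points can be assigned different vertices, and they are then independent after centering, since the mean is interior to the simplex.

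An $h$-subset of $X(u)$ containing an outlier also contains at least $p+1$ bulk points. By (a), the smallest eigenvalue of its covariance matrix is bounded away from zero, uniformly in $u$ and $H$. For $H > M$, the largest is at least $(H-M)^2/(2h)$. Hence, for large $H$, the optimal subset of $X(u)$ is that of the bulk, which is unique by (b). So $t$, $C$ and, by (c), $\Gamma_0$ are those of the bulk, and the outliers have the $m$ largest distances. Taking $G$ to be the inverse of this $\Gamma_0$ gives $\Gamma = I_p$. \qed
\end{proof}

\begin{lemma}\label{lem:two}
In Construction 2, $F(v,w) = F(w,v)$, and neither of the unit vectors $v, w$ is an eigenvector of $F(v,w)$.
\end{lemma}

\begin{proof}[Lemma \ref{lem:two}]
The symmetry follows from $v'J_1w = -w'J_1v$, so it is enough to consider $v$. For every $z$, we have $L(z) = Y + J_1YJ_1'$ with $Y = z \circ J_2z$. As $J_1^2 = -I_p$, the symmetric matrix $L(z)$ commutes with $J_1$. Hence $J_1'L(z)$ is skew-symmetric and $(J_1v)'L(z)v = 0$. It follows that
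\begin{align*}
(J_1v)'F(v,w)v = (J_1v)'\{N(v) + N(w)\}v = 1 + (v'w)^2 - (w'J_1v)^2.
\end{align*}
If $v$ is an eigenvector, the left-hand side is zero, which forces $w = \pm J_1v$. Then $N(w) = -N(v)$ and, by $J_2J_1 = -J_1J_2$, also $L(w) = -L(v)$. Thus $F(v,w) = \pm 2L(v)$. Since $J_1$, $J_2$ and $J_1J_2$ are skew-symmetric, $F(v,w)v = \pm 2J_2v$. This vector is non-zero and orthogonal to $v$, a contradiction. \qed
\end{proof}

\begin{proof}[Theorem \ref{theo:main}]
Take $u$ and $\ell$ from Lemma \ref{lem:krylov}. The at most $k$ non-zero eigenspace components of $u_\ell$ are $\langle \cdot,\cdot \rangle_u$-orthogonal eigenvectors of $W_u$. After normalization, they extend to an ICS basis. As $k \leq \rho(p) \leq p$, the outlier $Hu_\ell$ lies in the span of $k$ of its axes, and Lemma \ref{lem:pieces}(ii) gives the bound. \qed
\end{proof}

\begin{proof}[Theorem \ref{theo:distinct}]
By Lemma \ref{lem:pieces}(ii), it suffices to place an outlier on an axis. For $p = 2$ and $m \geq 2$, Theorem \ref{theo:main} does so. Let $p \geq 3$, fix $u_2, \ldots, u_m$ and let $v = u_1$ vary. The eigenvalues are simple and $\Sp^{p-1}$ is simply connected, so there is a continuous choice $A(v)$ of ICS basis. Let $a(v) \in \Sp^{p-1}$ be the direction of its first column.

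Let $m \geq 2$. If $a(v) = u_2$ for some $v$, the second outlier lies on an axis. Otherwise $a$ is not surjective and has degree zero. A self-map of a sphere without fixed points is homotopic to the antipodal map, of degree $\pm1$. So $a(v) = v$ for some $v$, and the first outlier lies on an axis.

Let $m = 1$ and suppose that $v$ never lies on an axis. Then $z(v) = A(v)^{-1}v/\|A(v)^{-1}v\|$ never equals $-e_1$. Hence the vectors $A(v)\{(1-\theta)e_1 + \theta z(v)\}$, $0 \leq \theta \leq 1$, are non-zero, and their directions form a homotopy from $a$ to the identity. The map $\mathrm{GL}_p(\R) \to \Sp^{p-1}$ that sends a matrix to the direction of its first column is a fibre bundle, and $A$ is a lift of $a$. By homotopy lifting, the identity also has a lift. Projecting its last $p-1$ columns onto $v^\perp$ gives $p-1$ linearly independent tangent vector fields. By (T3), $p \in \{2,4,8\}$. \qed
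\end{proof}

\begin{proof}[Theorem \ref{theo:attain}]
Lemma \ref{lem:mcd} gives the equivariance, the order invariance, the breakdown point and (A1). Assumption (A2) holds with $D = I_p$, since $I_p \preceq \Phi_1 \preceq \kappa I_p$.

Subtract $t$ from all rows. By \eqref{eq:release}, this also subtracts $t$ from the released rows, so distances are unchanged. The bulk now has norm at most $2M$, and the outliers are $H_\ell w_\ell$ with $H_\ell \geq H - M$. On $E$, Lemma \ref{lem:pieces}(i) shows that every released row is within $2\sqrt{p\kappa}M$ of zero or of a single piece $H_sP_jw_s$, $s \leq m$. Suppose that all these points are at distance at least $cH_\ell$ from $H_\ell w_\ell$, where $0 \leq c \leq 1$. Then
\begin{align}\label{eq:lower}
\sqrt{\ORE_\ell} \geq \frac{c(H-M) - 2\sqrt{p\kappa}M}{H} \geq c - 3\sqrt{p\kappa}\,\frac{M}{H}.
\end{align}

For (i), write $w = w_1$. The $q_j$ are orthonormal, $q_j'w = \rho^{-1/2}$, and $w$ lies in their span. The matrix $\Phi_1^{-1/2}\Phi_2\Phi_1^{-1/2} = I_p + \sum_j jq_jq_j'$ has the simple eigenvalues $2, \ldots, \rho+1$, and any remaining eigenvalues equal one. All are distinct if $p \in \{2,4,8\}$, since then $\rho = p$. Up to order and signs, every ICS basis is $BV$ with $V$ orthogonal and with first columns $q_1, \ldots, q_\rho$. Using $B^{-1}w = w$, we get $P_jw = 0$ for $j > \rho$ and $P_jw = \rho^{-1/2}Bq_j$ for $j \leq \rho$. In the latter case, splitting $q_j$ along $w$ and $w^\perp$ gives
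\begin{align*}
\|w - P_jw\|^2 = \Big(1 - \frac{1}{\rho}\Big)^2 + \frac{\kappa}{\rho}\Big(1 - \frac{1}{\rho}\Big) = \frac{(\rho-1)(\rho-1+\kappa)}{\rho^2}.
\end{align*}
So \eqref{eq:lower} applies with $c = \sqrt{\beta(\rho,\kappa)}$.

For (ii), the triples $(v,w,a)$ of unit vectors such that $a$ is an eigenvector of $F(v,w)$ form a compact set. By Lemma \ref{lem:two}, the distances from $v$ and $w$ to the line $\R a$ have a positive minimum $c_p \leq 1$ on this set. Zero and all the pieces $H_sP_jw_s$ lie on lines spanned by eigenvectors of $F(w_1,w_2)$. So \eqref{eq:lower} applies with $c = c_p$ and $\kappa = 1$. \qed
\end{proof}

\end{document}
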